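# A Lower Bound for Modifications of the Newton Method That Keep the Objective Convex

Claude

*Autonomous unpublished manuscript*

Morita and Eguchi raise the order of the Newton method by deforming the objective function. We determine what this costs if the deformed function is to remain convex. Consider any deformation that is evaluated by rational operations, comparisons and adaptive calls to derivatives of bounded order, and that takes all nearly quadratic analytic objectives to convex functions. The following holds for almost every such objective in an explicit Gaussian family. If the deformed function is $C^3$ near the optimum and the Newton method for it converges there faster than quadratically, then evaluating it takes at least $c\log\log(1/\Delta)$ steps at almost every point at small distance $\Delta$ from the optimum. In particular no rational formula of bounded length will do. One example shows that the bound is sharp. A second shows that, for nearly quadratic objectives, it disappears if the machine can round.

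## 1. Introduction

Let $\mathscr F$ be the class of real analytic functions $f$ on $\mathbb R^d$ that have a minimizer $x^*$ and whose Hessian $H_f$ is positive definite everywhere. One may think of $f$ as a negative log-likelihood, so our signs are opposite to those of [8]. If $g$ is $C^3$ near $x^*$, $\nabla g(x^*)=0$ and $H_g(x^*)$ is invertible, then a Newton step for $g$ sends $x^*+v$ to

$$x^*+\tfrac12H_g(x^*)^{-1}D^3g(x^*)[v,v]+o(|v|^2).\tag{1.1}$$

Morita and Eguchi [8] observed that one step is exact for half the Wald statistic, $\gamma(x)=\frac12(x-x^*)^{\mathsf T}H_f(x^*)(x-x^*)$. Since $\gamma$ involves $x^*$, they approximate it by iterating half the Rao statistic, $\varphi(f)=\frac12\nabla f^{\mathsf T}H_f^{-1}\nabla f$:

$$f_1=\varphi(f),\qquad f_k=c_k\varphi(f_{k-1})+(1-c_k)f_{k-1}.$$

With suitable rational weights each stage cancels another Taylor term at $x^*$, and the Newton method for $f_k$ has order at least $k+2$. Each $f_k$ is a formula whose length does not depend on $x$.

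It is also stated in [8, Section 2] that $f_k$ stays in the class of $f$. This would be valuable, because a line search would then add global convergence to the high local order. But it fails. For $f(x)=x^2/2-b\cos x$ with $0<b<1$, the values $f_1(j\pi)=j^2\pi^2/(2+2(-1)^jb)$ are not monotone for large $j$. We ask whether any other deformation can do better, however many points it consults.

Fix $r\ge1$. A *program* is a possibly infinite computation tree whose registers initially hold $1$ and the coordinates of $x$. One step does one of three things.

- It applies $+,-,\times$ or $\div$ to two registers.
- It branches on the sign of a register.
- It makes a *call* at a computed point $y$, which returns all $\partial^\alpha f(y)$ with $|\alpha|\le r$.

For each $f$ under consideration and each $x$, the program must halt without dividing by zero. We write $Tf(x)$ for the output and $t(f,x)$ for the number of steps.

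The lower bound needs only the nearly quadratic objectives

$$\mathscr F(\varepsilon)=\{f\in\mathscr F:\ \sup_x\|H_f(x)-I\|<\varepsilon\},\qquad 0<\varepsilon<1.$$

To speak of a typical one, take independent standard normal variables $\xi_1,\dots,\xi_d$ and $\zeta_\alpha$ ($\alpha\in\mathbb N^d$, $|\alpha|\ne1$), and put

$$f(y)=\tfrac12|y-\xi|^2+\sum_{|\alpha|\ne1}\zeta_\alpha\frac{w(y)^\alpha}{\alpha!},\qquad w_l(y)=\arctan(y_l-\xi_l).\tag{1.2}$$

Almost surely $\sum|\zeta_\alpha|C^{|\alpha|}/\alpha!$ converges for every $C$, and it is arbitrarily small with positive probability. Hence the series in (1.2) is analytic with all derivatives bounded, and $f\in\mathscr F(\varepsilon)$ with positive probability. In that event $x^*=\xi$. "Almost every $f\in\mathscr F(\varepsilon)$" refers to this law. Note that $D^3f(\xi)\neq0$ almost surely.

**THEOREM 1.** *There is $c=c(d,r)>0$ with the following property. Let $T$ be a program such that $Tf$ is convex for every $f\in\mathscr F(\varepsilon)$. For almost every $f\in\mathscr F(\varepsilon)$, if $Tf$ is $C^3$ near $x^*$ and $\nabla Tf(x^*)=0$, then either*

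$$H_{Tf}(x^*)=\lambda H_f(x^*)\quad\text{and}\quad D^3Tf(x^*)=\lambda D^3f(x^*)\qquad\text{for some }\lambda\in\mathbb R,\tag{1.3}$$

*or, for almost every $x$ in a neighbourhood of $x^*$,*

$$t(f,x)\ge c\log\log\frac1{|x-x^*|}.\tag{1.4}$$

If (1.3) holds and $H_{Tf}(x^*)$ is invertible, then $Tf$ and $f$ have the same quadratic term in (1.1) and the same condition number at $x^*$. So for almost every $f$, a convexity-preserving program of bounded running time improves neither the order, nor the error constant, nor the conditioning. Any such improvement costs (1.4) for a single function value. This is the order of the cost of running the Newton method from a fixed start down to accuracy $|x-x^*|$.

The bound is attained.

**THEOREM 2.** *For each $m\ge3$ there is a program with $r=2$ such that, for every $f\in\mathscr F$:*

(a) *$Tf$ is $C^m$ on $\mathbb R^d$ with positive definite Hessian;*

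(b) *the derivatives of $Tf-\gamma$ of orders $0,\dots,m$ are $O(|x-x^*|^k)$ as $x\to x^*$, for every $k$;*

(c) *$t(f,x)\le C(d,m)\log\log(1/|x-x^*|)$ for $x\neq x^*$ near $x^*$.*

By (b), the Newton method for $Tf$ converges with every order. The next theorem shows that (1.4) cannot be a bound on the number of calls alone.

**THEOREM 3.** *Allow also the steps $a\mapsto\lfloor a\rfloor$ and $a\mapsto2^{\lfloor\log_2a\rfloor}$ $(a>0)$. For each $m\ge3$ there is $\varepsilon=\varepsilon(d,m)>0$ such that, for each $k\ge1$, some program of bounded running time satisfies* (a), *and* (b) *for this $k$, for every $f\in\mathscr F(\varepsilon)$.*

Recursive modification of a function to accelerate the Newton method also appears in Gerlach [4], for scalar equations. Envelope functions are deformations that keep the optimum, and Giselsson and Fält [5] prove their convexity when one of the underlying operators is affine. The Moreau envelope is always convex, but it is defined by an inner minimization. Shestakov et al. [10] show that the deformations $h\circ f$ only rescale the Newton step; they are the source of the alternative (1.3). Hofstätter and Knoerr [6] classify additive equivariant maps on convex functions, whereas we assume neither additivity nor symmetry. We know of no earlier lower bound for general convexity-preserving deformations.

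Lower bounds of order $\log\log$ for approximating zeros are classical: see Renegar [9], and for square roots Bshouty [3], who improved on [7]. We borrow from that literature the idea of tracking degrees and heights along a computation. Those bounds do not apply here. Our program is handed a point at distance $\Delta$ from $x^*$, and a bounded number of Newton steps reduces this to $O(\Delta^k)$. The point of Theorem 1 is that convexity prevents the program from using this head start.

Section 2 proves Theorem 1. Section 3 gives the examples that prove Theorems 2 and 3, and Section 4 discusses the scope of the results.

## 2. Proof of Theorem 1

We first show that convexity forbids the use of derivatives at points that move with $x$. We then show that the remaining computation is stable near $x^*$, and that its gradient at $x^*$ is not small unless it computes a function of $f(x)$. In this section $C$ denotes constants depending only on $d$ and $r$.

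At the price of one step, assume that the program begins with a call at $x$. Fix a path $\pi$ from the root to a leaf. Regard $x$ and the answers $u_i^\alpha$ to the $i$-th call as indeterminates, so that each register becomes a rational function over $\mathbb Q$. If two calls are made at the same vector of rational functions, drop the later call and reuse the earlier answers. Paths that divide by the zero function are never followed, and we discard them.

We obtain distinct vectors $y_1=x,y_2,y_3,\dots$, with $y_i\in\mathbb Q(x,u_1,\dots,u_{i-1})^d$, and an output $\Phi\in\mathbb Q(x,u)$. Introduce indeterminates $u_i^\alpha$ for $|\alpha|=r+1$ as well, and write

$$\nabla u_i^\alpha=(u_i^{\alpha+e_1},\dots,u_i^{\alpha+e_d}),\qquad a_i=u_i^0,\qquad g_i=\nabla u_i^0 .$$

Call a pair $(f,x)$ *generic* if, on the path it follows, the coordinates of $x$ and the numbers $\partial^\alpha f(y_i)$, $|\alpha|\le r+1$, are algebraically independent over $\mathbb Q$. The points $y_i$ are then distinct. Also every tested register is either nonzero or the zero function, so all nearby data follow the same path. A path is *admissible* if some generic pair with $f\in\mathscr F(\varepsilon)$ follows it.

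**LEMMA 1.** *Let $f$ be given by* (1.2). *Suppose that $\xi$ has been observed, and then some derivatives of order at most $r+1$ at adaptively chosen points of a set $Y\ni\xi$, $|Y|\le t$. Choose $y\notin Y$ from these observations, and observe derivatives of order at most $r+1$ at $y$ one at a time, lower orders first. Then each is conditionally normal, with standard deviation at least*

$$(Ct)^{-Ct}\,(1+|y-\xi|^2)^{-r-1}\prod_{y'\in Y}|w(y)-w(y')|^{2r+4}.\tag{2.1}$$

*Consequently, for almost every $f\in\mathscr F(\varepsilon)$, the pair $(f,x)$ is generic for almost every $x$.*

PROOF. Given $\xi$, each observation is a known constant plus a linear functional $\ell$ of $\zeta$. Its conditional law is normal, with standard deviation equal to the $\ell^2$-distance from $\ell$ to the span of the earlier functionals. This is at least $|\ell(v)|/\|v\|_2$ for any $v\neq0$ annihilated by the earlier functionals.

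For the observation $\partial^\beta f(y)$, define $v$ by

$$\sum_\alpha v_\alpha\frac{w^\alpha}{\alpha!}=(w-w(y))^\beta\prod_{y'\in Y}|w-w(y')|^{2r+4}.$$

This polynomial has no linear term, since $w(\xi)=0$. Its degree is at most $Ct$, so $\|v\|_2\le(Ct)^{Ct}$. All earlier functionals annihilate it, and

$$\ell(v)=\beta!\prod_l(1+(y_l-\xi_l)^2)^{-\beta_l}\prod_{y'\in Y}|w(y)-w(y')|^{2r+4}.$$

This gives (2.1).

Now fix $x$ with algebraically independent coordinates, and run one path with its tests ignored. By induction, $\xi$, $x$ and the observations made so far are almost surely algebraically independent. The next point is therefore defined, and differs from $\xi$ and from the earlier points. Its observations have conditional densities, which continues the induction. There are countably many paths, so Fubini's theorem completes the proof. □

Say that call $i$ is *fixed* if $y_i$ involves only answers to earlier fixed calls, and in particular does not involve $x$. Otherwise it is *moving*. Differentiation of a run with respect to $x_l$ is the derivation $D_l$ given by

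$$D_lx=e_l,\qquad D_lu_i^\alpha=\langle\nabla u_i^\alpha,D_ly_i\rangle\quad(|\alpha|\le r).$$

It annihilates the answers to fixed calls.

**LEMMA 2.** *If call $i$ is moving, then $D_ly_i\ne0$ for some $l$.*

PROOF. We use induction on $i$. Some coordinate $\Psi$ of $y_i$ involves $x$ or an answer to a moving call. If it involves no such answer, then $D_l\Psi=\partial\Psi/\partial x_l$ and we are done.

Otherwise let $j<i$ be the last moving call whose answers occur in $\Psi$, and let $s$ be the highest order of those answers. Then $D_l\Psi$ is affine in the $u_j^\beta$ with $|\beta|=s+1$. The coefficient of $u_j^\beta$ is the coefficient of $\eta^\beta$ in

$$\Big(\sum_{|\alpha|=s}\frac{\partial\Psi}{\partial u_j^\alpha}\eta^\alpha\Big)\langle\eta,D_ly_j\rangle .$$

By the induction hypothesis this polynomial in $\eta$ is nonzero for some $l$. □

Working backwards along the path, say that an answer is *needed* if it occurs in $\Phi$ or in the point of a needed call. A call is *needed* if one of its answers is. The path is *trivial* if $x$ occurs neither in $\Phi$ nor in the point of any needed call $i\ge2$.

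**PROPOSITION 1.** *Let $\pi$ be admissible.*

(a) *No derivative $u_j^\beta$, $|\beta|\ge1$, of a moving call is needed.*

(b) *If $\pi$ is not trivial, then $G=(D_1\Phi,\dots,D_d\Phi)|_{g_1=0}$ is not identically zero.*

PROOF. Let $j$ be moving, and let $u=u_j^\beta$ with $1\le|\beta|\le r$. Define a derivation $E$ by $Eu=1$, by $E=0$ on $x$ and on the other answers to calls $i\le j$, and by

$$Eu_i^\alpha=\langle\nabla u_i^\alpha,Ey_i\rangle\qquad(i>j).$$

Thus $E\Phi$ is the rate of change of the output when $u$ is altered and later calls are answered truthfully. We claim that $E\Phi=0$.

Take a generic pair $(f,x)$ that follows $\pi$, with $f\in\mathscr F(\varepsilon)$. By Lemma 2 and genericity, $D_ly_j\neq0$ at its data for some $l$. Put $\theta=|D_ly_j|/2$. For small $\delta>0$, the ball $B$ of radius $\theta\delta$ about $y_j$ contains no point called in the runs at $x\pm\delta e_l$. Let $\psi$ be smooth, equal to $1$ near $0$ and supported in the open unit ball, and set

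$$\tilde f(y)=f(y)+\eta\delta\,\psi\Big(\frac{y-y_j}{\theta\delta}\Big)\frac{(y-y_j)^\beta}{\beta!}.$$

Since $|\beta|\ge1$, the added term has Hessian $O(|\eta|)$ uniformly for $\delta\le1$. So we can fix a small $\eta\ne0$, of either sign, with $\sup\|H_{\tilde f}-I\|<\varepsilon$.

The runs at $x\pm\delta e_l$ are the same for $\tilde f$ as for $f$. In the run at $x$, the calls before $j$ are unaffected, and at call $j$ only $u$ changes, by $\eta\delta$. Later points move by $O(\delta)$ and stay outside $B$. For small $\delta$ the path is still $\pi$, and the output is $Tf(x)+\eta\delta E\Phi+O(\delta^2)$.

We may replace $\tilde f$ by some $\hat f\in\mathscr F(\varepsilon)$ that gives the same answers in these three runs. To do so, convolve $\tilde f-f$ with a narrow Gaussian. Then remove the arbitrarily small errors at the finitely many points by Hermite interpolation with a polynomial times $e^{-|y|^2}$. Convexity of $T\hat f$ gives

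$$Tf(x)+\eta\delta E\Phi+O(\delta^2)\le\tfrac12\{Tf(x+\delta e_l)+Tf(x-\delta e_l)\}=Tf(x)+O(\delta^2),$$

since $Tf$ is smooth near $x$. Letting $\delta\to0$ with both signs of $\eta$, we find $E\Phi=0$ at the data. By genericity $E\Phi=0$ identically, as claimed.

(a) Suppose not. Let $j$ be the last moving call with a needed derivative $u=u_j^\beta$. For a needed moving call $i>j$ only $a_i$ is needed, and $Ea_i=\langle g_i,Ey_i\rangle$. Also $E$ annihilates the answers to fixed calls. The chain rule gives

$$E\Phi=\partial_u\Phi+\sum_{j<i_1<\dots<i_s}\langle g_{i_1},\partial_uy_{i_1}\rangle\langle g_{i_2},\partial_{a_{i_1}}y_{i_2}\rangle\cdots\langle g_{i_s},\partial_{a_{i_{s-1}}}y_{i_s}\rangle\,\partial_{a_{i_s}}\Phi,\tag{2.2}$$

where the sum is over nonempty chains of needed moving calls. The vectors $g_i$ of the moving calls $i>j$ occur in none of the partial derivatives. So different terms have different multidegrees in these vectors, and cannot cancel.

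Since $u$ is needed, it occurs in $\Phi$ or in the point of a needed call $i_1$, which is then moving. In the latter case $a_{i_1}$ occurs in $\Phi$ or in the point of a needed call $i_2$, and so on. Hence some term of (2.2) is nonzero, contrary to $E\Phi=0$.

(b) By (a), $D_l\Phi$ has the expansion (2.2) with $\partial_{x_l}$ in place of $\partial_u$, and with chains $1\le i_1<\dots<i_s$. Putting $g_1=0$ removes exactly the chains with $i_1=1$. If $\pi$ is not trivial, a nonzero term remains for some $l$, and again there is no cancellation. □

We now attach a *reduced program* to each admissible path $\pi$ of length at most $t$. Delete the tests and all unneeded calls except the first. In the arithmetic steps, replace every unneeded answer by an integer.

The integers can be chosen of modulus at most $e^{Ct}$ so that no divisor becomes the zero function. Indeed, write the registers as fractions by the usual rules, without cancelling. The product of all nonzero numerators and denominators has degree at most $e^{Ct}$, so it survives some such substitution.

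The reduced program computes the same rational functions $\Phi$ and $y_i$ ($i$ needed) as before. By Proposition 1(a), its first call supplies only $f(x)$. Write $R_\pi(x)$ for its output, given $f$. If a generic pair $(f,x)$ follows $\pi$, then $Tf=R_\pi$ near $x$.

**PROPOSITION 2.** *There is $K=K(d,r)>1$ such that, almost surely under* (1.2), *the following holds for all large $t$ and all admissible paths $\pi$ of length at most $t$. Put $\rho=\exp(-K^t)$.*

(a) *$R_\pi$ is defined and smooth on $|x-\xi|\le\rho$, with derivatives of orders $1,\dots,4$ bounded by $1/\rho$.*

(b) *If $\pi$ is not trivial, then $|\nabla R_\pi(\xi)|\ge\rho$.*

(c) *If $\pi$ is trivial, then $R_\pi=h\circ f$ near $\xi$ for some smooth $h$.*

PROOF. Append to the reduced program the steps that compute $G$ by the chain rule, using the gradients returned by the retained calls $i\ge2$. The total length is some $n\le Ct$, and no new divisors are required. Run this program at $x=\xi$. Since $\nabla f(\xi)=0$, the value of $G$ is $\nabla R_\pi(\xi)$.

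Let $z_1,z_2,\dots$ be the coordinates of $\xi$, then $f(\xi)=\zeta_0$, and then the later answers, ordered as in Lemma 1. Let $\tau_j$ be the step at which $z_j$ is obtained, with $\tau_j=0$ for the coordinates of $\xi$. As in Lemma 1, each $z_j$ is conditionally normal and nondegenerate. So almost surely the $z_j$ are algebraically independent, and the run is defined. Let $\sigma_j$ be the minimum of $1$ and the conditional standard deviation of $z_j$.

If $\pi$ is trivial, then $\Phi$ and the needed points $y_i$, $i\ge2$, are rational functions of the answers alone, regular at these data. The input enters only through $a_1=f(x)$. This proves (c).

*Degrees and heights.* An arithmetic step at most doubles the degree of numerators and denominators in each variable. It also at most squares twice the sum of the absolute values of their coefficients. So each register available after step $s$, and each difference of two such registers, is a quotient of integer polynomials in the $z_j$ with $\tau_j\le s$. These polynomials have

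$$\text{degree in }z_j\text{ at most }2^{s+1-\tau_j},\qquad\text{sum of absolute coefficients at most }\exp(2^{s+1}Ct).\tag{2.3}$$

*Small values are unlikely.* Put $\kappa=e^{-t^2}$. If $P$ is a nonzero integer polynomial of degree at most $d_j$ in $z_j$, then with probability at least $1-2\kappa\sum d_j$,

$$|P(z)|\ge\prod_j(\kappa\sigma_j)^{d_j}.\tag{2.4}$$

To see this, factor $P$ over $\mathbb C$ as a polynomial in its last variable $z_j$. The conditional density of $z_j$ is at most $1/\sigma_j$, so $z_j$ lies within $\kappa\sigma_j$ of a given root with probability at most $2\kappa$. Repeat the argument with the leading coefficient. The process ends with a nonzero integer.

There are at most $3^t$ paths, and for each of them (2.3) concerns $O(t^3)$ polynomials. The probability that (2.4) fails for any of the nonzero ones is at most $e^{Ct-t^2}$. By the Borel–Cantelli lemma we may assume that it holds for all of them when $t$ is large. For large $t$ we also have $|\xi|\le t$ and

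$$|\partial^\alpha f(y)|\le t(1+|y-\xi|^2)\qquad(y\in\mathbb R^d,\ |\alpha|\le r+4).\tag{2.5}$$

*Growth along the run.* Put

$$b_j=\log\max\{|z_j|,1/(\kappa\sigma_j)\},\qquad S_s=2^st^2+\sum_{\tau_j\le s}2^{s-\tau_j}b_j .$$

Then $S_0=(d+1)t^2$ and $S_{s+1}\ge2S_s$. Let $V$ be a register available after step $s$, or a difference of two such registers. If $V$ is not the zero function, then (2.3) and (2.4) give, for large $t$,

$$e^{-4S_s}\le|V|\le e^{4S_s}.\tag{2.6}$$

We claim that $S_{s+1}\le CS_s$. This is clear for an arithmetic step and for the first call. Suppose step $s+1$ is a later call at $y$, and let $Y\ni\xi$ be the set of earlier points. By (2.6) and the formula for the derivative of $\arctan$, two distinct call points available after step $s'$ have $w$-images at least $e^{-13S_{s'}}$ apart. In particular every point of $w(Y)$ is at least $e^{-13S_s}$ from $w(y)$.

Of the points called by step $s'\le s$, at most one has its image at distance less than $\frac12e^{-13S_{s'}}$ from $w(y)$. At most $s-s'$ points of $Y$ were called after step $s'$. So for $k\ge2$, the $k$-th nearest point of $w(Y)$ is at distance at least $\frac12\exp(-13S_{s+2-k})$ from $w(y)$. Therefore

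$$\sum_{y'\in Y}\log\frac1{|w(y)-w(y')|}\le13S_s+\sum_{s'\le s}(13S_{s'}+1)\le CS_s .$$

Since $S_s\ge t^2$, the bounds (2.1), (2.5) and (2.6) give $b_j\le CS_s$ for each answer to this call. There are at most $C$ such answers, and the claim follows.

Hence $S_n\le C^t$ for large $t$. Now (b) follows from Proposition 1(b) and (2.6), provided $K$ is large.

For (a), put $\Lambda=e^{4S_n}$. At $x=\xi$ all registers have modulus at most $\Lambda$, and all divisors have modulus at least $1/\Lambda$. Regard a step as a map from the list of registers to the longer list. On the sup-norm ball of radius $1/(2\Lambda)$ about its input at $\xi$, this map is smooth, with derivatives of orders $1,\dots,4$ bounded by $\Lambda^C$. For calls this uses (2.5).

If a map has $k$-th derivative bounded by $A^k$ for $1\le k\le4$, then after one more step the same holds with $15\Lambda^CA$ in place of $A$. By induction, $R_\pi$ is smooth on a ball of radius $\Lambda^{-Cn}$ about $\xi$, with these derivatives bounded by $\Lambda^{Cn}$. This gives (a) for large $K$. □

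PROOF of Theorem 1. Put $c=1/(2\log K)$. Let $f\in\mathscr F(\varepsilon)$ satisfy the almost sure conclusions of Lemma 1 and Proposition 2. Suppose that $Tf$ is $C^3$ near $x^*=\xi$, that $\nabla Tf(\xi)=0$, and that the second alternative fails.

Then there are generic pairs $(f,x_n)$ that violate (1.4), with $\Delta_n=|x_n-\xi|\to0$. Their paths $\pi_n$ have length at most $t_n=\lceil c\log\log(1/\Delta_n)\rceil+1$, and

$$\rho_n=\exp(-K^{t_n})\ge\exp\big(-K^2\sqrt{\log(1/\Delta_n)}\big)=\Delta_n^{o(1)} .$$

Since $Tf=R_{\pi_n}$ near $x_n$, Proposition 2(a) gives

$$D^kTf(x_n)=D^kR_{\pi_n}(\xi)+O(\Delta_n/\rho_n)\qquad(k=1,2,3).\tag{2.7}$$

We have $\nabla Tf(x_n)=O(\Delta_n)$, so $|\nabla R_{\pi_n}(\xi)|<\rho_n$ for large $n$. By Proposition 2(b), the path $\pi_n$ is trivial. By (c) and $\nabla f(\xi)=0$, the pair $(D^2R_{\pi_n}(\xi),D^3R_{\pi_n}(\xi))$ is a scalar multiple of $(D^2f(\xi),D^3f(\xi))$. Passing to the limit in (2.7) yields (1.3). □

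REMARK. If the tree may contain arbitrary real constants, Theorem 1 still holds with (1.4) weakened to $t(f,x)\to\infty$ as $x\to x^*$ outside a null set. Replace $\mathbb Q$ by the countable field generated by the constants. Proposition 1 is unchanged. Almost surely each $R_\pi$ is smooth near $\xi$, with nonzero gradient there unless $\pi$ is trivial. Only finitely many paths have a given length, so the last proof applies to any generic sequence $x_n\to\xi$ with bounded running times.

## 3. Two examples

Fix a $C^m$ piecewise polynomial function $\chi:[0,\infty)\to[0,1]$, with rational coefficients and breakpoints, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Both programs output $0$ when $\nabla f(x)=0$. Write $\Delta=|x-x^*|$, and let $\|\cdot\|_1$ be the sum of the absolute values of the entries of a vector or matrix.

PROOF of Theorem 2. We patch together quadratics built along a Newton sequence that does not depend on $x$. Run the Newton method for $f$ from the origin with Armijo backtracking. The iterates stay in a compact sublevel set, and after finitely many iterations the steps are undamped and converge quadratically [2, Section 9.5]. So, for some $N_0=N_0(f)$, the $N$-th iterate has error at most $2^{-2^{N-N_0}}$ when $N\ge N_0$. The first $N$ iterates cost $C(d)N+O_f(1)$ steps.

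We need a computable bound $B(z)\ge|z-x^*|$. Put $B(z)=0$ if $\nabla f(z)=0$. Otherwise let $\rho=4\|\nabla f(z)\|_1$, and test whether

$$\|\nabla f(y)\mp\rho e_l\|_1\le\rho/2\quad\text{at all the }2d\text{ points}\quad y=z\pm\rho H_f(z)^{-1}e_l .$$

If the test fails, put $B(z)=\infty$. If it succeeds, let $v=x^*-z$, and choose $l$ and the sign so that $\pm v_l=\|v\|_\infty$. Convexity gives $\langle\nabla f(y),x^*-y\rangle\le0$, whence

$$\tfrac12\rho\|v\|_\infty\le\langle\nabla f(y),v\rangle\le\langle\nabla f(y),y-z\rangle\le\tfrac32\rho^2\|H_f(z)^{-1}\|_1 .$$

So we may take $B(z)=3d\rho\|H_f(z)^{-1}\|_1$. By Taylor's formula the test succeeds near $x^*$, and there $B(z)=O(|z-x^*|)$.

Let $\eta\le1/10$ be a small positive rational number, and put $s_n=16^{-2^n}$ and $\delta_n=2^{-4^n}$. Let $z_n$ be the first iterate, not earlier than $z_{n-1}$, for which

$$B(z_n)\le\delta_n,\qquad\operatorname{tr}(A_n)B(z_n)^2\le\eta^2s_n .$$

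Here $A_0=H_f(z_0)$, and for $n\ge1$

$$A_n=A_{n-1}+\theta_n(H_f(z_n)-A_{n-1}),\qquad\theta_n=\min\Big\{1,\frac{\eta}{\|A_{n-1}^{-1}H_f(z_n)-I\|_1}\Big\},$$

with $\theta_n=1$ if the denominator vanishes.

All these matrices lie in a compact set of positive definite matrices that depends only on $f$. Hence $z_n$ is found among the first $2n+O_f(1)$ iterates, and the $\theta_n$ are bounded away from zero. It follows that $A_n\to H_f(x^*)$. So eventually $\theta_n=1$ and $A_n=H_f(x^*)+O(\delta_n)$.

With $q_n(x)=(x-z_n)^{\mathsf T}A_n(x-z_n)$, the construction ensures that

$$q_n(x^*)\le\eta^2s_n,\qquad(1-\eta)A_n\le A_{n+1}\le(1+\eta)A_n,\qquad s_{n+1}\le s_n/16 .$$

So $z_{n+1}$ is within $2\eta\sqrt{s_n}$ of $z_n$ in the norm given by $A_n$, and $\{q_{n+1}\le2s_{n+1}\}\subset\{q_n<s_n\}$. For $x\ne x^*$ define

$$2\,Tf=q_0+\sum_{n\ge0}\chi(q_n/s_n)(q_{n+1}-q_n).$$

The sum is locally finite. If $n$ is the first index with $q_n(x)>s_n$, then

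$$2\,Tf(x)=q_n(x)+\chi(q_n(x)/s_n)\,(q_{n+1}(x)-q_n(x)).\tag{3.1}$$

Take affine coordinates $v$ in which $q_n/s_n=|v|^2$. In these coordinates $(q_{n+1}-q_n)/s_n$ is a quadratic polynomial with coefficients $O(\eta)$, and the cutoff is supported in $|v|^2\le2$. So the Hessian of (3.1) is positive definite if $\eta=\eta(d,m)$ is small.

Near $x^*$ we have $\sqrt{s_n}=O_f(\Delta)$ and $\Delta=O_f(\sqrt{s_{n-1}})$. The first relation gives $n\le\log_2\log(1/\Delta)+O_f(1)$, and (c) follows. The polynomials $q_n-2\gamma$ and $q_{n+1}-2\gamma$ have coefficients $O_f(\delta_n)$. So the derivatives of $Tf-\gamma$ up to order $m$ are $O_f(\delta_ns_n^{-m/2})$, which is $O_f(\Delta^k)$ for every $k$. This proves (b). It also shows that $Tf$ is $C^m$ at $x^*$ with Hessian $H_f(x^*)$, which completes (a). □

PROOF of Theorem 3. Rounding lets nearby inputs agree on the points they call. We use a partition of unity of Whitney's type [11].

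Let $\varepsilon\le1/10$ and $f\in\mathscr F(\varepsilon)$. Then $\nabla f$ is $1.1$-Lipschitz and $|\nabla f(z)|\ge0.9|z-x^*|$. A Newton step multiplies the distance to $x^*$ by at most $2\varepsilon/(1-\varepsilon)\le3\varepsilon$. Choose $n$ with $2^n\ge k+m$, let $\nu(z)$ be the result of $n$ Newton steps from $z$, and put

$$Q_z(x)=\tfrac12(x-\nu(z))^{\mathsf T}H_f(\nu(z))(x-\nu(z)).$$

Select the pairs $(h,z)$ with $h\in2^{\mathbb Z}$, $z\in h\mathbb Z^d$ and $10dh\le|\nabla f(z)|\le40dh$. For $x\ne x^*$ define

$$Tf(x)=\frac{\sum\chi_{h,z}(x)Q_z(x)}{\sum\chi_{h,z}(x)},\qquad\chi_{h,z}(x)=\chi\Big(\frac{|x-z|^2}{dh^2}\Big),$$

where the sums are over the selected pairs.

Given $x$, take $h$ with $15dh\le|\nabla f(x)|<30dh$, and let $z$ be a nearest point of $h\mathbb Z^d$. This pair is selected and $\chi_{h,z}(x)=1$, so the denominator is at least $1$. Conversely, a selected pair with $x$ in the support of $\chi_{h,z}$ has $8dh\le|\nabla f(x)|\le42dh$. So only $O_d(1)$ pairs contribute, and each has $h$ and $|z-x^*|$ comparable to $\Delta$. The two rounding operations list the candidates in bounded time.

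The normalized weights have $j$-th derivatives $O_{d,m}(\Delta^{-j})$ for $j\le m$. For a contributing pair, $Q_z-\frac12|x-x^*|^2$ has $j$-th derivatives $O_d(\varepsilon\Delta^{2-j})$ for $j\le2$. Hence $H_{Tf}=I+O_{d,m}(\varepsilon)$ away from $x^*$, and this is positive definite for small $\varepsilon$.

Finally $|\nu(z)-x^*|=O_f(\Delta^{2^n})$ near $x^*$, so $Q_z-\gamma$ has coefficients of that order. The derivatives of $Tf-\gamma$ up to order $m$ are therefore $O_f(\Delta^{2^n-m})=O_f(\Delta^k)$. As before, $Tf$ is $C^m$ at $x^*$ with Hessian $H_f(x^*)$. □

## 4. Discussion

The loss of convexity in the recursion of [8] is not caused by the weights or by the choice of the Rao statistic. By Theorem 1 and the Remark, no rational formula of bounded length both raises the order and keeps convexity on $\mathscr F(\varepsilon)$. This remains so if the formula branches and uses derivatives at auxiliary points. In statistical terms, such a formula cannot match the Wald statistic through third order at the estimate and also be convex in the hypothesized value, for all nearly quadratic log-likelihoods.

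Theorem 1 concerns a single deformed function used for all iterates. It does not restrict methods that build a new convex model at each iterate, such as that of Ahmadi, Chaudhry and Zhang [1].

The examples of Section 3 mark the limits of the lower bound and are not proposed as practical methods. Their outputs are $C^m$ for any prescribed $m$, but not analytic. We have not treated programs with square roots or exponentials, or deformations required only to have convex sublevel sets.
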